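# A Sum-of-Squares Proof of Optimality for Low-Rank Stochastic Gradient Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projecting a stochastic gradient onto a random low-dimensional subspace saves memory in large language model training, but it adds variance. Li, Ren, Zhang, Chen, and Peng (2026) determined the smallest mean squared error that a weakly unbiased rank-$r$ projection can achieve. We give a simpler proof of their main theorem. The excess of the objective over its optimal value is the expectation of three explicit squares, and this identity is checked using only $\operatorname{tr}(XY)=\operatorname{tr}(YX)$. The proof uses no spectral information about the random projector, no convex program, and no best low-rank approximation theorem. The identity also shows that the known sufficient condition for optimality is necessary whenever the gradient's second-moment matrix has rank at least $r$, and it settles when the optimal value is attained.

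**Key words:** stochastic gradient estimation, low-rank matrix, distributional optimization, sum of squares

## 1. Introduction

Gradients and optimizer states take up much of the memory used to train a large language model. One remedy is to store only $\hat gV$, where $\hat g\in\mathbb R^{m\times n}$ is a stochastic gradient and $V\in\mathbb R^{n\times r}$ is a thin random matrix. The update direction is then $\hat gP$ with $P=VV^\top$. If $\mathbb E[P]=cI_n$, this direction is unbiased up to the factor $c$, and the law of $V$ can be chosen to reduce the mean squared error (MSE).

Li et al. (2026, Theorem 3) solved this design problem. An optimal law samples eigenvectors of $\Sigma=\mathbb E[\hat g^\top\hat g]$ with probabilities proportional to the square roots of the eigenvalues, capped at one. The error of this law is easy to compute. The difficulty is to show that no other law does better, since a competing $P$ need not share any eigenvector with $\Sigma$.

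The earlier proofs of this lower bound that we know of treat $P$ as a matrix of small rank, and they use spectral arguments to exploit the rank. We work with the factor $V$ instead. Let $W$ be the matrix with the eigenvectors of $\Sigma$ and with the proposed sampling probabilities as eigenvalues. We compare the $r\times r$ matrix $V^\top WV$ with $cI_r$. The rank constraint then enters only through $\operatorname{tr}I_r=r$.

This paper makes two contributions.

- We prove the theorem of Li et al. for every positive semidefinite $\Sigma$. The lower bound comes from adding three expanded squares. No outside result beyond elementary linear algebra and calculus is used.
- We read the equality cases off the same squares. This recovers the instance-independent theorem of Li et al. and gives a converse to their optimality condition. It also shows that the optimal value is an unattained infimum exactly when $r\le\operatorname{rank}\Sigma<n$.

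Section 2 discusses earlier work, and Section 3 states the problem. Section 4 presents the identity, from which Section 5 derives the optimal distributions. Section 6 gives a numerical check, and Section 7 concludes. The Appendix contains the proofs.

## 2. Literature Review

Three lines of work bear on this paper: randomized subspace methods, unbiased low-rank approximation, and trace inequalities.

**Randomized subspace methods.** Kozak et al. (2023) study orthogonal random directions in zeroth-order optimization, and Zhao et al. (2024) use low-rank gradient projections to train language models. The formulation, the optimal value, and the eigenvector sampler considered here are taken from Li et al. (2026). Their proof attaches to each eigenvector $q_i$ of $\Sigma$ the random ratio $(q_i^\top Pq_i)^2/(q_i^\top P^2q_i)$. It bounds the sum of these ratios by diagonalizing each realization of $P$. Three applications of Cauchy–Schwarz lead to a convex program, which is solved through its KKT conditions.

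**Unbiased low-rank approximation.** The matrix $\Sigma^{1/2}P/c$ is an unbiased approximation of $\Sigma^{1/2}$ of rank at most $r$. The lower bound therefore also follows from the minimum-variance theorem of Benzing et al. (2019). Their argument, as presented by Barnes et al. (2025, Section 3), is the shortest earlier proof that we know. It shifts the target by a fixed matrix and applies the Eckart–Young–Mirsky theorem. Bakong et al. (2026, Lemma 3.1) give another proof, by Jensen's inequality and weak majorization.

For an operator-norm criterion, Liu (2026, Lemma C.3 and Proposition C.4) writes the slack in a rank–moment bound as a sum of nonnegative terms and uses it to describe optimizers. That identity is the nearest relative of ours. It involves the rank and the range projector of the random matrix, whereas ours is polynomial in the entries of $V$.

Capped proportional probabilities appear earlier in Fearnhead and Clifford (2003) and Wang et al. (2018). Like Barnes et al., we realize them by the systematic sampling of Madow (1949).

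**Trace inequalities.** Two of our ingredients are classical. Passing between $VV^\top$ and $V^\top V$ and comparing with a multiple of the identity is a standard route to the Welch (1974) bound and to the frame-potential bound of Benedetto and Fickus (2003). Expanding a squared commutator is the usual proof that $\operatorname{tr}(XYXY)\le\operatorname{tr}(X^2Y^2)$ for symmetric $X,Y$. What we add is a splitting of $\Sigma$ under which these two devices give the sharp weighted bound.

*Notations.* We write $\|X\|_F^2=\operatorname{tr}(X^\top X)$. Integers $1\le r<n$ and a scalar $c>0$ are fixed. The matrix $\Sigma=Q\operatorname{diag}(\sigma_1,\dots,\sigma_n)Q^\top$ has eigenvalues $\sigma_1\ge\dots\ge\sigma_n\ge0$ and rank $s$. The columns of the orthogonal matrix $Q$ are $q_1,\dots,q_n$.

## 3. Problem Formulation: Projection Design for Gradient Estimation

**Definition 1.** The admissible class $\mathcal D$ consists of all laws of a random matrix $V\in\mathbb R^{n\times r}$ such that $P=VV^\top$ satisfies $\mathbb E[P]=cI_n$.

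Let $\hat g$ be independent of $V$, with mean $g$ and second moment $\Sigma=\mathbb E[\hat g^\top\hat g]$. Expanding the square gives
$$
\mathbb E\|\hat gP-g\|_F^2=\mathbb E\operatorname{tr}(\Sigma P^2)+(1-2c)\|g\|_F^2 .
$$
Minimizing the MSE therefore amounts to solving
$$
\inf_{\mathcal D}\ \Phi(P),\qquad \Phi(P):=\mathbb E\operatorname{tr}(\Sigma P^2)\in[0,\infty]. \tag{1}
$$
The solution is expressed through the following quantities of Li et al.

**Definition 2.** If $s>r$, let $\pi^\star\in[0,1]^n$ and $t<r$ satisfy
$$
t=\#\{i:\pi_i^\star=1\},\qquad
\pi_i^\star=\min\Biggl\{1,\ \frac{(r-t)\sqrt{\sigma_i}}{\sum_{j:\pi_j^\star<1}\sqrt{\sigma_j}}\Biggr\}, \tag{2}
$$
and set
$$
\Phi_{\min}=c^2\sum_{i:\pi_i^\star=1}\sigma_i+\frac{c^2}{r-t}\Bigl(\sum_{i:\pi_i^\star<1}\sqrt{\sigma_i}\Bigr)^2. \tag{3}
$$
If $s\le r$, let $\pi^\star\in[0,1]^n$ be any vector with sum $r$ whose first $s$ entries equal one. Define $t$ as before, and read the second term of (3) as zero.

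The second case is needed because the fraction in (2) degenerates when $s\le r$. Li et al. use the same convention in the proof of their Proposition 4.

## 4. A Sum-of-Squares Identity for the Objective

### 4.1. Splitting the Second-Moment Matrix

We cut the eigenvalues of $\Sigma$ at the level $\tau^2$ where the probabilities reach their cap. The part below the cut is proportional to the squared probabilities. The part above it involves only directions that are always sampled.

**Lemma 1 (Splitting).** *A vector $\pi^\star$ as in Definition 2 exists. Given any such vector, let $W=Q\operatorname{diag}(\pi^\star)Q^\top$. There are a symmetric matrix $R$ and a number $\tau\ge0$, positive if $s\ge r$, such that*
$$
\Sigma=\tau^2W^2+R^2,\qquad \operatorname{tr}W=r, \tag{4}
$$
$$
\Phi_{\min}=c^2\bigl(\tau^2r+\operatorname{tr}R^2\bigr)=c^2\sum_{i:\sigma_i>0}\frac{\sigma_i}{\pi_i^\star}. \tag{5}
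$$

The lemma only rewrites the scalar formulas (2) and (3). It makes no claim about optimality.

### 4.2. The Identity

**Proposition 1 (Excess error).** *Every law in $\mathcal D$ satisfies*
$$
\Phi(P)=\Phi_{\min}
+\underbrace{\tau^2\,\mathbb E\|V^\top WV-cI_r\|_F^2}_{\text{Gram term}}
+\underbrace{\tfrac{\tau^2}{2}\,\mathbb E\|WP-PW\|_F^2}_{\text{commutator term}}
+\underbrace{\mathbb E\|R(P-cI_n)\|_F^2}_{\text{remainder term}}. \tag{6}
$$

Each term measures one way of losing accuracy. The Gram term vanishes when the columns of $V$ are orthogonal with squared length $c$ in the quadratic form $W$. The commutator term vanishes when $P$ preserves the eigenspaces of $W$. The remainder term charges for variance in the directions above the cut.

## 5. The Optimal Projection Distribution

### 5.1. Instance-Independent Optimization

When $\Sigma$ is unknown, Li et al. minimize $\mathbb E\operatorname{tr}(P^2)$. This is problem (1) with $\Sigma=I_n$, and only the Gram term of (6) survives.

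**Theorem 1 (Li et al. 2026, Theorem 2).** *The minimum of $\mathbb E\operatorname{tr}(P^2)$ over $\mathcal D$ is $c^2n^2/r$. A law in $\mathcal D$ attains it if and only if $V^\top V=(cn/r)I_r$ almost surely.*

### 5.2. Instance-Dependent Optimization

We now state the main theorem.

**Theorem 2 (Li et al. 2026, Theorem 3).** *For every $\Sigma\succeq0$, the optimal value of (1) is $\Phi_{\min}$. A law in $\mathcal D$ is optimal if*
$$
\pi_i^\star>0\ \text{ for all } i
\qquad\text{and}\qquad
\mathbb E[Q^\top P^2Q]=c^2\operatorname{diag}\Bigl(\frac1{\pi_1^\star},\dots,\frac1{\pi_n^\star}\Bigr). \tag{7}
$$
*Such a law exists whenever all $\pi_i^\star$ are positive.*

The lower bound is immediate from (6). The upper bound uses the sampler of Li et al., with the subset drawn by Madow's rule.

**Algorithm 1 (Eigenvector sampler).** The input is a vector $p\in(0,1]^n$ with $\sum_ip_i=r$.

1. Partition $[0,r)$ into consecutive half-open intervals $L_1,\dots,L_n$ of lengths $p_1,\dots,p_n$.
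2. Draw $U$ uniformly from $[0,1)$. Let $J$ be the set of indices $i$ such that $L_i$ contains one of $U,U+1,\dots,U+r-1$.
3. Return the matrix $V$ with columns $\sqrt{c/p_i}\,q_i$, $i\in J$.

**Proposition 2 (Construction).** *Algorithm 1 produces a law in $\mathcal D$ with $\mathbb E[Q^\top P^2Q]=c^2\operatorname{diag}(1/p_1,\dots,1/p_n)$.*

Because (6) is an equality, it also identifies all optimal laws. The next result is not needed for Theorem 2.

**Proposition 3 (Converse and attainment).** *Suppose $s\ge r$. For a law in $\mathcal D$, the following are equivalent:*

*(a) the law is optimal;*

*(b) $V^\top WV=cI_r$ and $WP=PW$ almost surely;*

*(c) condition (7) holds.*

*For general $\Sigma\succeq0$, the infimum in (1) is attained if and only if $s<r$ or $s=n$.*

Thus, when $r\le s<n$, the minimum in the statement of Li et al. must be read as an infimum. In that range some $\pi_i^\star$ vanish, and the weights $c/\pi_i^\star$ in their construction are undefined.

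**Remark 1 (Comparison of proofs).** Every proof needs the probabilities (2) and a sampler. The proofs differ in how they obtain the lower bound.

| Proof | How the rank constraint is used | Tools for the lower bound |
|---|---|---|
| Li et al. (2026) | Eigendecomposition of each realization | Cauchy–Schwarz three times, convex program, KKT conditions |
| Bakong et al. (2026) | Singular values of the random matrix | Jensen's inequality, weak majorization, convex program |
| Benzing et al. (2019), Barnes et al. (2025) | Minimization over all matrices of rank at most $r$ | Dual shift, Eckart–Young–Mirsky theorem |
| This paper | $\operatorname{tr}I_r=r$ | Expansion of three squares |

The dual-shift argument is also brief, and like ours it exhibits a dual certificate. However, it leaves the step that uses the rank to the Eckart–Young–Mirsky theorem. In our proof that step is the single expansion (8) in the Appendix. This saving comes from the factorization $P=VV^\top$ in problem (1). The proofs in the two middle rows also cover nonsymmetric random matrices, which (6) does not.

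## 6. Numerical Illustration

A small example checks (6) by exact computation. Take $n=3$, $r=2$, $c=1$, and $\Sigma=\operatorname{diag}(16,4,1)$. Then
$$
\tau=3,\qquad W=\operatorname{diag}(1,\tfrac23,\tfrac13),\qquad R^2=\operatorname{diag}(7,0,0),\qquad \Phi_{\min}=25 .
$$
The table lists the three terms of (6) for four laws, each scaled so that $\mathbb E[P]=I_3$.

| Law of $V$ | Gram | Commutator | Remainder | $\Phi(P)$ |
|---|---|---|---|---|
| Independent Gaussian entries | 21 | 3 | 14 | 63 |
| Haar-distributed orthogonal columns | 2.1 | 0.9 | 3.5 | 31.5 |
| Uniformly chosen pair of coordinates | 3 | 0 | 3.5 | 31.5 |
| Algorithm 1 with $p=\pi^\star$ | 0 | 0 | 0 | 25 |

In each row the three terms add up to $\Phi(P)-25$.

## 7. Conclusion

The optimality theorem of Li et al. follows from one polynomial identity and a classical sampling rule. Once $\Sigma$ is split as $\tau^2W^2+R^2$, the excess error of any admissible projection is a sum of three expected squares. Their nonnegativity gives the lower bound, and their vanishing describes the optimal laws.

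## Appendix

**Proof of Lemma 1.** Suppose $s>r$. Under the substitution $(r-t)\tau=\sum_{j:\pi_j^\star<1}\sqrt{\sigma_j}$, equation (2) is equivalent to
$$
\pi_i^\star=\min\{1,\sqrt{\sigma_i}/\tau\},\qquad \sum_i\pi_i^\star=r,\qquad \tau>0 .
$$
In this form $t<r$ is automatic, since more than $r$ entries are positive. A solution exists because $\sum_i\min\{1,\sqrt{\sigma_i}/\tau\}$ moves continuously from $s$ to $0$ as $\tau$ runs over $(0,\infty)$. If $s=r$, take $\tau=\sqrt{\sigma_r}$. If $s<r$, take $\tau=0$.

In every case $\sigma_i\ge(\tau\pi_i^\star)^2$, with equality when $\pi_i^\star<1$. Hence $R=(\Sigma-\tau^2W^2)^{1/2}$ is well defined and (4) holds. Since $\sum_{i:\pi_i^\star<1}\pi_i^\star=r-t$, all three expressions in (5) equal
$$
c^2\sum_{i:\pi_i^\star=1}\sigma_i+c^2(r-t)\tau^2. \qquad\blacksquare
$$

**Proof of Proposition 1.** For every $V\in\mathbb R^{n\times r}$ and $P=VV^\top$, cyclicity of the trace gives
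$$
\|V^\top WV-cI_r\|_F^2=\operatorname{tr}(WPWP)-2c\operatorname{tr}(WP)+c^2r, \tag{8}
$$
$$
\tfrac12\|WP-PW\|_F^2=\operatorname{tr}(W^2P^2)-\operatorname{tr}(WPWP), \tag{9}
$$
$$
\|R(P-cI_n)\|_F^2=\operatorname{tr}(R^2P^2)-2c\operatorname{tr}(R^2P)+c^2\operatorname{tr}R^2. \tag{10}
$$
Multiply (8) and (9) by $\tau^2$ and add them to (10). By (4) and (5), the right-hand sides sum to
$$
\operatorname{tr}(\Sigma P^2)-2c\operatorname{tr}\bigl((\tau^2W+R^2)P\bigr)+\Phi_{\min}.
$$
Since $\mathbb E[P]=cI_n$ and $\operatorname{tr}W=r$, the middle term is integrable with mean $-2c^2(\tau^2r+\operatorname{tr}R^2)=-2\Phi_{\min}$. Taking expectations proves (6). The other terms are nonnegative, so this step is valid even when $\Phi(P)=\infty$; terms with coefficient $\tau=0$ are read as zero. $\blacksquare$

**Proof of Theorem 1.** For $\Sigma=I_n$ we have $\tau=n/r$, $W=(r/n)I_n$, and $R=0$. Then (6) reads
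$$
\mathbb E\operatorname{tr}(P^2)=\frac{c^2n^2}{r}+\mathbb E\Bigl\|V^\top V-\frac{cn}{r}I_r\Bigr\|_F^2 .
$$
The last term vanishes for Algorithm 1 with $p_i=r/n$, whose law is admissible by Proposition 2. $\blacksquare$

**Proof of Theorem 2.** By (6), $\Phi(P)\ge\Phi_{\min}$ throughout $\mathcal D$. A law satisfying (7) has $\Phi(P)=c^2\sum_i\sigma_i/\pi_i^\star=\Phi_{\min}$ by (5), so it is optimal. If all $\pi_i^\star$ are positive, Proposition 2 with $p=\pi^\star$ provides such a law.

If some $\pi_i^\star$ vanish, apply Proposition 2 with $p_i=(1-\varepsilon)\pi_i^\star+\varepsilon r/n$, where $0<\varepsilon<1$. By (5),
$$
\Phi(P)=c^2\sum_{i:\sigma_i>0}\frac{\sigma_i}{p_i}\le\frac{\Phi_{\min}}{1-\varepsilon}.
$$
Letting $\varepsilon\downarrow0$ shows that the infimum is $\Phi_{\min}$. $\blacksquare$

**Proof of Proposition 2.** A half-open interval of length at most one contains at most one of the $r$ points $U+k$. Hence $|J|=r$, and
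$$
\Pr(i\in J)=\sum_{k=0}^{r-1}\operatorname{length}\bigl(L_i\cap[k,k+1)\bigr)=p_i .
$$
The matrix $Q^\top PQ$ is diagonal with entries $(c/p_i)\mathbf 1_{\{i\in J\}}$. These have mean $c$ and second moment $c^2/p_i$. $\blacksquare$

**Proof of Proposition 3.** For $s\ge r$ we have $\tau>0$, so (6) shows that (a) implies (b). Under (b), almost surely
$$
WP^2=PWP=V(V^\top WV)V^\top=cP .
$$
If some $\pi_i^\star$ were zero, then $q_i^\top W=0$ would give $q_i^\top P=0$ almost surely, contradicting $\mathbb E[P]=cI_n$. So $W$ is invertible and $P^2=cW^{-1}P$. Taking expectations gives $\mathbb E[P^2]=c^2W^{-1}$, which is (c). Theorem 2 shows that (c) implies (a).

If $r\le s<n$, then $\pi_n^\star=0$, so (c) fails and no law is optimal. If $s=n$, all $\pi_i^\star$ are positive. If $s<r$, they can be made positive by choosing $\pi_i^\star=(r-s)/(n-s)$ for $i>s$. In these last two cases Theorem 2 supplies an optimal law. $\blacksquare$
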